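# A direct proof of asymptotic normality for Nadaraya's estimates of intermediate quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daouia, Gardes and Girard (2012) proved that Nadaraya's estimate of an intermediate quantile, normalized by a smoothed spacing, is asymptotically normal. They assume a compactly supported density kernel, a tail quantile function with regularly varying derivative, and a bandwidth negligible relative to the sampling error. Their proof rests on two results of Dekkers and de Haan for order statistics. We give a short self-contained proof under the same assumptions, for every extreme-value index. It uses no order statistics, and its probabilistic core is the central limit theorem for bounded summands. With one more computation, the argument also gives the limit law when the bandwidth is asymptotically proportional to the sampling error.

**Key words:** large quantile, partial boundary, kernel estimator, regular variation.

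**AMS 2000 subject classification:** 62G32; 62G08; 62E20

## 1 Main results

Let $Z_1,Z_2,\ldots$ be independent nonnegative random variables with common distribution function $F$ and quantiles $\xi_\alpha=\inf\{y\ge0:F(y)\ge\alpha\}$. In frontier analysis one takes $Z_i=Y_i\mathbb 1(X_i\le x)$, where $X_i$ is the input and $Y_i$ the output of a firm. For $\alpha$ near one, $\xi_\alpha$ is then a partial boundary of a free disposal support at the point $x$. Given a probability density $K$ and a deterministic bandwidth $h=h_n>0$, the estimate of Nadaraya (1964) is

$$
\hat\xi_\alpha=\inf\{y\ge0:\hat F(y)\ge\alpha\},\qquad 
\hat F(y)=\frac1n\sum_{i=1}^nH\Big(\frac{y-Z_i}{h}\Big),\qquad H(y)=\int_{-\infty}^yK(u)\,du .
$$

Daouia, Gardes and Girard (2012) studied $\hat\xi_\alpha$ at extreme orders. Their first three theorems transfer classical facts on the maximum and on extremes of fixed rank, and are not treated here. Our subject is their Theorem 4, the Gaussian limit that yields confidence intervals for $\xi_{\alpha_n}$ when $\alpha_n\to1$ and $n(1-\alpha_n)\to\infty$.

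Their proof shows that a smoothed quantile lies within a multiple of $h$ of an order statistic. It then invokes Theorem 3.1 of Dekkers and de Haan (1989), which is the desired statement for unsmoothed quantiles, together with their Corollary 3.1 on spacings. The shortest complete earlier route we know of replaces these two citations by the textbook treatment of intermediate order statistics (de Haan and Ferreira, 2006, Section 2.2). That route has four stages:

1. Remove the smoothing.
2. Pass to uniform order statistics.
3. Prove a limit theorem for the latter.
4. Transfer it back by expanding the quantile function at random arguments.

The proof below needs none of these stages, because $\hat F$ is already an average of independent bounded variables. Each summand of $1-\hat F$, *and its square*, lies between the same two indicators. A single deterministic expansion of the tail therefore gives both the mean and the variance, and the central limit theorem gives the law of the smoothed quantile.

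Turning a statement on a quantile into a statement on a sum is an old device, and we do not claim it. It was used by Smirnov (1949) for order statistics and by Huber (1964) for monotone estimating equations. The closest work in method concerns extreme regression quantiles. Gardes and Girard (2012) smooth in the response and study the estimated survival function before its inverse, but only for a class of heavy tails. Daouia, Gardes and Girard (2013) allow any extreme-value index, but require two derivatives and do not smooth in the response. Our contribution is a short execution of this device under the original hypotheses, where the derivative need not even be continuous.

Section 2 states the theorem (Theorem 1) and its extension to larger bandwidths (Theorem 2). Section 3 gives an example, and the Appendix contains the proofs.

## 2 Limit theorems

We keep the two assumptions of Daouia *et al.* (2012).

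**(A1)** There is a $c>0$ with $\int_{-c}^cK(u)\,du=1$.

**(A2)** The function $U(t)=\xi_{1-1/t}$ has a positive derivative for large $t$, and there is a $\gamma\in\mathbb R$ such that $U'(tv)/U'(t)\to v^{\gamma-1}$ as $t\to\infty$, for every $v>0$.

Write $\hat\xi_{[m]}$ for $\hat\xi_{(n-m+1)/n}$. Throughout, $\alpha_n\to1$, $n(1-\alpha_n)\to\infty$, and $k$ is the integer part of $n(1-\alpha_n)$. Put

$$
T_n=\sqrt k\;\frac{\hat\xi_{[k]}-\xi_{\alpha_n}}{\hat\xi_{[k]}-\hat\xi_{[2k]}},\qquad 
\lambda_n=\frac{hk^{3/2}}{nU'(n/k)},\qquad 
\sigma=\Big(\int_{1/2}^1u^{\gamma-1}du\Big)^{-1}.
$$

Thus $\sigma^2=2^{2\gamma}\gamma^2/(2^\gamma-1)^2$ for $\gamma\ne0$, and $\sigma^2=(\log2)^{-2}$ for $\gamma=0$.

**Theorem 1** (Daouia, Gardes and Girard, 2012, Theorem 4). *If (A1) and (A2) hold and $\lambda_n\to0$, then $T_n\xrightarrow{d}N(0,\sigma^2)$.*

The proof shows that $\lambda_n$ is the ratio of the bandwidth to the asymptotic standard deviation of $\hat\xi_{[k]}$. When this ratio does not vanish, the error bound from a comparison with order statistics is as large as the fluctuations under study. The direct argument still applies.

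**Theorem 2.** *If (A1) and (A2) hold and $\lambda_n\to\lambda\in[0,\infty)$, then $T_n\xrightarrow{d}N(\lambda\mu\sigma,\sigma^2)$, where $\mu=\int uK(u)\,du$.*

By passing to subsequences, one sees that for a kernel with $\mu=0$ the conclusion of Theorem 1 holds whenever $\lambda_n$ is bounded. For $\mu\neq0$, the condition $\lambda_n\to0$ cannot be relaxed to boundedness.

## 3 Illustration

Take the finite support boundary of Daouia *et al.* (2012, Section 3.1.1), where $(X,Y)$ is uniform on the triangle $0\le Y\le X\le1$. For $0<x\le1$ and $Z=Y\mathbb 1(X\le x)$, we have $\mathbb P(Z>y)=(x-y)^2$ on $[0,x]$. Hence $U(t)=x-t^{-1/2}$ for $t>x^{-2}$, and

$$
\gamma=-1/2,\qquad \sigma=(1+\sqrt2)/2,\qquad \lambda_n=2h\sqrt n .
$$

Theorem 1 covers $h=o(n^{-1/2})$. In the Monte Carlo study of that paper, the bandwidth reported as best in mean-squared error is $h=n^{-1/2}$, which falls just outside this range. Theorem 2 covers it with $\lambda=2$. The limit is $N(0,\sigma^2)$ for a centred kernel such as the Triweight, and $N(\sigma,\sigma^2)$ for the uniform kernel on $[0,1]$.

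## Appendix: Proofs

Besides the mean value theorem and Slutsky's lemma, we use two textbook facts.

- *Lindeberg's theorem for bounded summands* (Billingsley, 1995, Theorem 27.2). If $S_n$ is a sum of $n$ independent $[0,1]$-valued variables, whose laws may depend on $n$, and $\operatorname{Var}S_n\to\infty$, then $(S_n-\mathbb ES_n)/\sqrt{\operatorname{Var}S_n}\xrightarrow{d}N(0,1)$.
- *The uniform convergence theorem* (Bingham, Goldie and Teugels, 1987, Theorem 1.2.1). Since $U'$ is measurable, the limit in (A2) is uniform for $v\in[1/2,2]$.[^1]

Put $\bar F=1-F$ and $a(t)=tU'(t)$. For large $t$ we have $\bar F(U(t))=1/t$. Indeed, $U$ is eventually strictly increasing, so $1-1/t\le F(U(t))<1-1/t'$ for every $t'>t$.

By Cauchy's mean value theorem, for $v\neq1$ the ratio of $U(tv)-U(t)$ to $\int_1^vu^{\gamma-1}du$ equals $tU'(tw)/w^{\gamma-1}$ for some $w$ between $1$ and $v$. Hence, as $t\to\infty$,

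$$
U(tv)-U(t)=(1+o(1))\,a(t)\int_1^vu^{\gamma-1}du\qquad\text{uniformly in }v\in[1/2,2]. \tag{1}
$$

**Lemma.** *Assume (A1) and (A2). Let $m=m_n$ be integers with $m\to\infty$ and $m/n\to0$, and put $s_m=a(n/m)/\sqrt m$. If $h/s_m\to0$, then $(\hat\xi_{[m]}-U(n/m))/s_m\xrightarrow{d}N(0,1)$.*

**Proof.** For fixed $z\in\mathbb R$, the point $y_z=U\big(n/(m-z\sqrt m)\big)$ satisfies $n\bar F(y_z)=m-z\sqrt m$. By (1) with $t=n/m$ and $v=(1-z/\sqrt m)^{-1}$, it also satisfies $y_z=U(n/m)+(z+o(1))s_m$. Any other sequence with this expansion eventually lies between $y_{z-\varepsilon}\ge 0$ and $y_{z+\varepsilon}$, for each $\varepsilon>0$. Since $\bar F$ is monotone,

$$
y=U(n/m)+(z+o(1))s_m\quad\Longrightarrow\quad n\bar F(y)=m-z\sqrt m+o(\sqrt m). \tag{2}
$$

Now take $y=U(n/m)+zs_m$, which is eventually nonnegative. Put $W_i=1-H((y-Z_i)/h)$ and $S=\sum_{i=1}^n W_i=n(1-\hat F(y))$. By (A1),

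$$
\mathbb 1(Z_i>y+ch)\le W_i^2\le W_i\le\mathbb 1(Z_i>y-ch). \tag{3}
$$

Take expectations and apply (2) to $y\pm ch$. Both $n\mathbb EW_1$ and $n\mathbb EW_1^2$ equal $m-z\sqrt m+o(\sqrt m)$, so

$$
\mathbb ES=m-z\sqrt m+o(\sqrt m),\qquad \operatorname{Var}S=n\mathbb EW_1^2-(\mathbb ES)^2/n\sim m .
$$

As $\hat F$ is continuous and nondecreasing, $\hat\xi_{[m]}\le y$ if and only if $\hat F(y)\ge(n-m+1)/n$, that is, $S\le m-1$. Writing $\Phi$ for the standard normal distribution function, Lindeberg's theorem gives

$$
\mathbb P(\hat\xi_{[m]}\le y)=\mathbb P\Big(\frac{S-\mathbb ES}{\sqrt{\operatorname{Var}S}}\le z+o(1)\Big)\longrightarrow\Phi(z).\qquad\square
$$

**Proof of Theorem 1.** Let $t=n/k$. We have $h/s_k=\lambda_n$, and $s_{2k}/s_k\to2^{-\gamma-1/2}$ by (A2). The Lemma therefore applies with $m=k$ and with $m=2k$.

By (1) with $v=k/(n(1-\alpha_n))=1+O(1/k)$, we have $\xi_{\alpha_n}=U(tv)=U(t)+o(s_k)$. By (1) with $v=1/2$, we have $U(t)-U(t/2)\sim a(t)/\sigma$. Hence

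$$
\frac{\hat\xi_{[k]}-\xi_{\alpha_n}}{a(t)/\sqrt k}\xrightarrow{d}N(0,1),\qquad 
\frac{\hat\xi_{[k]}-\hat\xi_{[2k]}}{a(t)}=\frac{U(t)-U(t/2)}{a(t)}+O_P(k^{-1/2})\xrightarrow{p}\frac1\sigma .
$$

The quotient of the two left-hand sides is $T_n$, and Slutsky's lemma concludes. $\square$

**Proof of Theorem 2.** Suppose in the Lemma that $h/s_m\to\ell\in[0,\infty)$. Relations (2) and (3) still give $\mathbb ES\sim m$ and $\operatorname{Var}S\sim m$. Since $W_1=\int\mathbb 1(Z_1>y-hu)K(u)\,du$,

$$
\frac{m-\mathbb ES}{\sqrt m}=\int_{-c}^c\frac{m-n\bar F(y-hu)}{\sqrt m}\,K(u)\,du\longrightarrow z-\ell\mu .
$$

Indeed, the fraction under the integral tends to $z-\ell u$ by (2), and it lies between its values at $u=\pm c$, so bounded convergence applies. The limit law in the Lemma thus becomes $N(\ell\mu,1)$. Now repeat the proof of Theorem 1, with $\ell=\lambda$ for $m=k$ and $\ell=2^{\gamma+1/2}\lambda$ for $m=2k$. The numerator tends in law to $N(\lambda\mu,1)$, and the denominator still tends in probability to $1/\sigma$. $\square$

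[^1]: For completeness, here is a classical proof. Put $f(r)=\log\{e^{(1-\gamma)r}U'(e^r)\}$ and $d(r,r')=\min(1,|f(r)-f(r')|)$. By (A2) and dominated convergence, $J(r)=\int_{-2}^2d(r,r+w)\,dw\to0$ as $r\to\infty$. For $|u|\le1$, integrate $d(r,r+u)\le d(r,r+w)+d(r+u,r+w)$ over $w\in[0,1]$. This gives $d(r,r+u)\le J(r)+J(r+u)$, which tends to zero uniformly in $u$.
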